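\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}

\title[Job-Dependent Routing Errors]{Stability of Large Parallel Server Systems under Job-Dependent Routing Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A non-idling dispatcher sends an arriving job to an idle server whenever there is one, so it can err only while all servers are busy. Moyal and Perry showed that such errors can destabilize a subcritical system, but the share of capacity that they show to be lost vanishes as the number $s$ of servers grows. We ask what happens when the errors may depend on the job being routed. Arrivals are Poisson, servers are identical, and job sizes are i.i.d.\ with a fixed law of finite mean. The dispatcher sees the workloads and a label of the arriving job, and we take the worst case over all non-idling policies, including history-dependent ones.

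We prove that the share of capacity at risk vanishes as $s\to\infty$ if and only if the label is independent of the size. Under any dependence, a fixed share is lost by a policy that departs from join the shortest workload for an arbitrarily small proportion of the jobs. The damage is nevertheless bounded: at any traffic intensity below $3/4$, and for all large $s$, every non-idling policy is stable, even if it knows the sizes exactly. We do not claim that $3/4$ is optimal, but we show that it cannot be replaced by a number above $0.91$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider $s$ identical servers, each with its own queue, and a Poisson stream of jobs that must be assigned irrevocably on arrival. Under the \emph{join the shortest workload} (JSW) policy the system is stable whenever the traffic intensity $\rho$ is below $1$ \cite{KW}. A real dispatcher may fail to pick the shortest workload, but it can usually tell an idle server from a busy one. It is therefore natural to study \emph{non-idling} policies, which always use an idle server if there is one and may err otherwise.

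Moyal and Perry \cite{MP} proved that this safeguard does not ensure stability. Suppose that sizes are exponential, and that a job finding all servers busy joins the second shortest queue with probability $p>1-1/s$, and the shortest otherwise. They show that the system is unstable above the critical value
\[
\frac{s-1}{2s}\Big(1+\sqrt{1+\frac{4}{p(s-1)}}\Big)<1 .
\]
This value exceeds $1-1/s$, and one reading that they offer of their results is that large systems have little to fear from routing errors.

\subsection{Motivation and Goals}
In \cite{MP} an error is decided by a coin toss that is independent of the job. Dispatchers, however, often look at the job: at its type, its origin, or an estimate of its size. We call what is seen the \emph{label} of the job, and ask:
\begin{quote}
\emph{Does a large number of servers still protect a non-idling system when the routing errors may depend on the label?}
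\end{quote}
We fix the joint law of size and label, assuming only a finite mean size. We consider all non-idling policies that may use the label, the workloads and the past, and obtain the following answers.
\begin{enumerate}
\item If the label is not independent of the size, there is an $\epsilon>0$ such that, for \emph{all} large $s$, some non-idling policy is unstable at $\rho=1-\epsilon$ (Theorem~\ref{th:loss}). Its errors can be made as rare as we please, at the price of a smaller $\epsilon$. Independence is exactly the condition under which no such $\epsilon$ exists (Corollary~\ref{cor:iff}).
\item If $\rho<3/4$ and $s$ is large, every non-idling policy is stable, whatever the label reveals. Moreover, the long-run proportion of jobs that wait is exponentially small in $s$ (Theorem~\ref{th:safe}).
\item If the label is the size itself, then for all large $s$ instability can occur at $\rho=0.98$ with exponential sizes, and at $\rho=0.91$ with sizes uniform on $[1/2,3/2]$ (Proposition~\ref{prop:examples}).
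\end{enumerate}
The unstable policies are built to do harm. They use a clock, the exact workloads and the parameters of the system. Their role is to delimit what the non-idling property can guarantee by itself.

\subsection{Background: Splitting and Synchronization}
In \cite{MP} instability arises because the system splits into a \emph{front} group of servers with short queues and a \emph{back} group with long ones. The back never idles, so the total workload grows if the front wastes more than the spare capacity $(1-\rho)s$. At a fixed $\rho<1$, this requires order $s$ idle servers on average.

That looks impossible, since the front is overloaded and every arrival goes to an idle server if it can. Idle servers accumulate only if they run out of work faster than jobs arrive. We show that any information on the sizes suffices to arrange this. While all servers are busy, the dispatcher can bunch the times at which the front servers will finish. A positive fraction of them then idle together, the arrivals refill them, and the cycle repeats.

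\subsection{Notation}
We write $a\wedge b=\min(a,b)$ and $a^+=\max(a,0)$. The sum of the coordinates of a nonnegative vector $x$ is $\|x\|$, and the Lebesgue measure of a set $F$ is $|F|$. For a distribution function $G$ we put $\bar G=1-G$. Processes are right-continuous.

\subsection{Organization}
Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:safe} gives conditions under which all non-idling policies are stable. Section~\ref{sec:loss} constructs the unstable policies, and Section~\ref{sec:summary} lists what remains open. Two proofs are deferred to Appendix~\ref{app}.

\section{Related Literature}\label{sec:lit}

\paragraph{\em Routing errors.}
Moyal \cite{Moyal} gave a sufficient stability condition for the non-idling policy that joins the $m$th shortest workload, and suggested that a saturated system splits in two. Moyal and Perry \cite{MP} used this splitting to prove instability, and we borrow the idea in Lemma~\ref{lem:split}. Errors in comparing two sampled queues are studied in \cite{BMV}, and stability conditions for a broad class of policies with heterogeneous servers are obtained in \cite{LZ}. In these works the routing does not depend on the size of the arriving job.

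\paragraph{\em Join the idle queue.}
The non-idling policy that routes uniformly when all servers are busy is known as join the idle queue (JIQ) \cite{Lu}. Stolyar \cite{Stolyar} proved that its waiting probability vanishes as $s\to\infty$ for every $\rho<1$ if sizes have a decreasing hazard rate. Foss and Stolyar \cite{FS} proved this for general sizes and $\rho<1/2$, allowing also a bounded bias in the routing. Like them, we compare the system with an infinite-server queue while some server is idle. Theorem~\ref{th:safe} reaches $\rho<3/4$ with no restriction on the routing among busy servers, so that stability itself has to be proved. For policies that ignore the arriving job, Proposition~\ref{prop:weak} gives more. Its proof uses a convolution identity of the kind that underlies Reed's analysis of the $G/GI/N$ queue \cite{Reed}.

\paragraph{\em Size-aware dispatching.}
Policies that use job sizes are usually designed to reduce delays \cite{HCM}. The policy of Xie, Grosof and Scully \cite{XGS}, which is optimal in heavy traffic, deliberately keeps one queue long and the others short, and chooses between them by size. Size-dependent splitting is thus a feature of good policies as well as bad ones.

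\paragraph{\em Instability of subcritical systems.}
Oscillations that starve servers in turn drive the classical unstable networks \cite{LK,RS}, and oscillations caused by a control can lead to congestion collapse in many-server systems \cite{PW}. Closer to our mechanism is a contrast known for finite waiting rooms. Extra waiting room increases the throughput when service times are i.i.d.\ \cite{Sonderman,TW}. Whitt \cite{Whitt} showed that it can decrease the throughput when they are not i.i.d.\ and are attached to the arrivals. In our setting the input is i.i.d., and it is the dispatcher's selection that creates the harmful pattern.

\section{The Model}\label{sec:model}

There are $s\ge2$ unit-speed servers, each serving its own queue in order of arrival. Jobs arrive at the epochs $t_1<t_2<\cdots$ of a Poisson process of rate $\lambda$. Job $j$ has a size $S_j>0$ and a label $\xi_j$ in a standard Borel space. The pairs $(S_j,\xi_j)$ are i.i.d.\ copies of a pair $(S,\xi)$, independent of the arrival epochs, and their law does not depend on $s$. We choose the time unit so that $\E S=1$; thus $\rho=\lambda/s$. Let $G$ be the distribution function of $S$, and put
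\[
H(x):=\int_0^x\bar G(u)\,du=\E[S\wedge x].
\]
The workload vector is $W(t)=(W_1(t),\dots,W_s(t))$, and $W(0)$ is deterministic.

\begin{definition}
A {\bf $\xi$-policy} chooses the server of job $j$ as a measurable function of $W(0)$, $t_j$, $\xi_j$, the arrival epochs, sizes, labels and destinations of the earlier jobs, and an independent source of randomness. It is {\bf non-idling} if it chooses an idle server whenever there is one. It is {\bf size-aware} if $\xi=S$. An {\bf error} is the choice of a server whose workload is not minimal.
\end{definition}

The non-idling $\mathbf p$-allocation policies of \cite{MP}, and their workload-based versions, correspond to a constant label. Every $\xi$-policy has the law of a size-aware policy, since a label can be generated from the size by randomization.

\subsection{The Guaranteed Stability Region}
We call a policy \emph{stable} if, for every $W(0)$,
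\[
\liminf_{t\to\infty}\frac1t\int_0^t\PP(W(u)=0)\,du>0 .
\]
When the queue lengths form an irreducible Markov chain, as in \cite{MP}, this is positive recurrence. We call a policy \emph{strongly unstable} if $\liminf_{t\to\infty}\|W(t)\|/t>0$ a.s.\ for every $W(0)$. Our object of study is the guaranteed capacity
\[
V_s(\xi):=\sup\{r\in[0,1]:\text{ every non-idling $\xi$-policy is stable at every }\rho<r\}.
\]

Let $Z(t)$ be the number of busy servers, and put
\[
\cB:=\{t\ge0:Z(t)=s\},\qquad b(t):=|\cB\cap[0,t]| .
\]
A job is \emph{delayed} if it finds all servers busy. Whether a job is delayed does not depend on its own size. Hence, for measurable $f\ge0$, the compensation formula gives
\begin{equation}\label{eq:pasta}
\E\sum_{j\text{ delayed},\ t_j\le t}f(S_j)=\lambda\,\E[f(S)]\,\E b(t).
\end{equation}
Finally, let
\[
M(u,t):=\#\{j:u<t_j\le t<t_j+S_j\},\qquad M(t):=M(0,t).
\]
This is the content at time $t$ of an infinite-server queue started empty at time $u$. It is Poisson with mean $\lambda H(t-u)$.

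\section{Stability under All Non-Idling Policies}\label{sec:safe}

\subsection{Preliminaries}
We will use a standard inequality. If $N$ is a counting process with continuous compensator $\Lambda\le s$, and $0<\delta\le1$, then
\begin{equation}\label{eq:chernoff}
\PP\Big(\sup_u|N(u)-\Lambda(u)|>\delta s\Big)\le2e^{-\delta^2s/4}.
\end{equation}
It follows from the maximal inequality for the supermartingales $\exp(\theta N-(e^\theta-1)\Lambda)$ with $\theta=\pm\delta/2$, since $e^\theta-1-\theta\le\theta^2$.

\begin{lemma}\label{lem:stable}
A non-idling policy is stable if $\limsup_{t\to\infty}\E b(t)/t<1/\lambda$ for every $W(0)$.
\end{lemma}

\begin{proof}
Let $Y(t)$ be the number of servers that are processing initial work or a delayed job. By \eqref{eq:pasta}, $\E\int_0^tY(u)\,du\le\|W(0)\|+\lambda\E b(t)$. If $W_i(t)>K$, then at time $t+K$ server $i$ is processing work that was present at time $t$. So either $Y(t+K)\ge1$, or some job has $t_j\le t$ and $t_j+S_j>t+K$. Therefore
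\[
\PP\big(\max_iW_i(t)>K\big)\le\E Y(t+K)+\lambda(1-H(K)).
\]
For large $K$ the upper time average of the right side is below $1$. The claim follows because $\PP(W(t+K)=0)\ge e^{-\lambda K}\PP(\max_iW_i(t)\le K)$.
\end{proof}

\subsection{A Sufficient Condition for Arbitrary Labels}
Define
\[
\gamma:=\sup_{T>0}\frac1T\int_0^Tx\bar G(x)\,dx,\qquad\beta:=\gamma\wedge\frac13 .
\]

\begin{theorem}\label{th:safe}
Let $0<r<1/(1+\beta)$; in particular, any $r<3/4$ is allowed. There are $c>0$ and $s_0$, depending only on $G$ and $r$, such that for $s\ge s_0$ and $\rho\le r$ every non-idling size-aware policy is stable and satisfies, for every $W(0)$,
\begin{equation}\label{eq:rare}
\limsup_{t\to\infty}\E b(t)/t\le e^{-cs}.
\end{equation}
\end{theorem}

The system cannot do more work than the infinite-server queue. Yet on $\cB$ it works faster than that queue, by about $s-\lambda$. We show that it cannot give this lead back outside $\cB$, which forces $\cB$ to be small.

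\begin{proof}
By Lemma~\ref{lem:stable} it suffices to prove \eqref{eq:rare}. Define $\delta$ by $5\delta=1-r(1+\beta)$, so that
\begin{equation}\label{eq:slack}
s-\lambda\ge\beta\lambda+5\delta s .
\end{equation}
Assume $\delta s\ge1$, choose $L$ with $1-H(L)\le\delta$, and fix a horizon $t_*$.

\emph{Step 1: three sample-path bounds.} By time $t_*$ job $j$ has received at most $S_j\wedge(t_*-t_j)^+$ units of service. Hence
\begin{equation}\label{eq:work}
\int_0^{t_*}(Z(t)-M(t))\,dt\le\|W(0)\| .
\end{equation}
Let $D(t)$ be the number of delayed jobs among those counted in $M(t)$. The others started service on arrival, so
\begin{equation}\label{eq:D}
Z(t)-M(t)\ge-D(t).
\end{equation}
Call a maximal interval $[u,v)$ on which $Z<s$ a \emph{free period}. Every job arriving in $(u,v]$ goes to an idle server. Thus $Z(t)=M(u,t)+\#\{i:W_i(u)>t-u\}$ for $u\le t\le v$, and the last term is nonincreasing in $t$. If $v<\infty$, then $Z(v)=s$, and so
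\begin{equation}\label{eq:free}
Z(t)\ge s-M(u,v)+M(u,t),\qquad u\le t<v .
\end{equation}

\emph{Step 2: regular times and good periods.} Put
\[
\hat D(t):=\lambda\int_0^t\one_{\cB}(x)\bar G(t-x)\,dx .
\]
Call $t$ \emph{regular} if $D(t)\le\hat D(t)+\delta s$ and
\begin{equation}\label{eq:reg}
|M(u,t)-\lambda H(t-u)|\le\delta s\quad\text{for all }u\in[0,t].
\end{equation}
For fixed $t$, the delayed jobs with $t_j+S_j>t$ arrive with intensity $\lambda\one_{\cB}(x)\bar G(t-x)$ at time $x\le t$. Also, $x\mapsto M(t-x,t)$ is a Poisson process with mean function $\lambda H$. By \eqref{eq:chernoff}, $t$ is irregular with probability at most $4e^{-\delta^2s/4}$.

Let $X(t):=Z(t)-M(t)$ if $t$ is regular, and $X(t):=s$ otherwise. Since $\E(M(t)+s)^2\le9s^2$, the Cauchy--Schwarz inequality and \eqref{eq:work} give
\begin{equation}\label{eq:upper}
\E\int_0^{t_*}X(t)\,dt\le\|W(0)\|+6st_*e^{-\delta^2s/8}.
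\end{equation}

A free period $[u,v)$ can end only at an arrival epoch. Call it \emph{good} if $v\le t_*$ and \eqref{eq:reg} holds at $t=v$ when the job arriving at $v$ is disregarded. Call the other free periods that meet $[0,t_*]$ \emph{bad}. By the compensation formula, the expected number of bad periods is at most $1+2st_*e^{-\delta^2s/4}$.

\emph{Step 3: the set $\cB$ and the bad periods.} By \eqref{eq:slack} and \eqref{eq:reg},
\begin{equation}\label{eq:busy}
X(t)\ge\beta\lambda+4\delta s,\qquad t\in\cB .
\end{equation}
During the first $L$ time units of a bad period we use $X\ge-2s$. During the rest of it we use $X\ge-D$, and note that every job then counted in $D$ arrived at least $L$ time units earlier. A delayed job of size $S$ is counted in this way for at most $(S-L)^+$ time units, and $\E(S-L)^+\le\delta$. By \eqref{eq:pasta}, the expected contribution of the bad periods to $\int_0^{t_*}X$ is at least
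\begin{equation}\label{eq:bad}
-2sL\big(1+2st_*e^{-\delta^2s/4}\big)-\delta s\,\E b(t_*).
\end{equation}

\emph{Step 4: the good periods contribute at least $-\beta\lambda b(t_*)$.} For a good period $[u,v)$ put $\varphi(t):=H(v-u)-H(t-u)$. By \eqref{eq:slack}, \eqref{eq:free} and \eqref{eq:reg},
\begin{equation}\label{eq:good}
X(t)\ge\lambda(\beta-\varphi(t))+\delta s,\qquad u\le t<v .
\end{equation}
We have $\int_u^v\varphi=\int_0^{v-u}x\bar G(x)\,dx\le\gamma(v-u)$. If $\beta=\gamma$, each good period therefore contributes a nonnegative amount.

Suppose that $\beta=1/3$. Let $u'$ be the first point of $[u,v]$ at which $\varphi\le2/3$, and call $[u,u')$ the \emph{opening} of the period. Since $\varphi$ is convex and $\varphi(v)=0$, its average over $[u',v]$ is at most $1/3$. By \eqref{eq:good}, $\int_{u'}^vX\ge\delta s(v-u')$. If the opening is nonempty, then
\begin{equation}\label{eq:opening}
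H(u'-u)=H(v-u)-\tfrac23\le\tfrac13H(v-u),
\end{equation}
so $u'-u\le(v-u)/3$ by the concavity of $H$. On the opening we use $X\ge-\hat D-\delta s$, which follows from \eqref{eq:D}. Altogether $\int_u^vX\ge-\int_u^{u'}\hat D$.

Let $\mathcal O$ be the union of the openings. Then
\[
\int_{\mathcal O}\hat D(t)\,dt=\lambda\int_{\cB\cap[0,t_*]}\int_{\mathcal O\cap(x,\infty)}\bar G(t-x)\,dt\,dx .
\]
Fix $x\in\cB$, and let $[u,v)$ be the first good period after $x$ with a nonempty opening; if there is none, the inner integral is zero. All later openings lie beyond $v$. Since $\bar G(t-x)\le\bar G(t-u)$ for $t\ge u$, the inner integral is at most
\[
\int_u^{u'}\bar G(t-u)\,dt+\int_v^\infty\bar G(t-u)\,dt=H(u'-u)+1-H(v-u)=\tfrac13,
\]
by \eqref{eq:opening}. This proves the claim of this step.

\emph{Step 5: conclusion.} The term $\beta\lambda$ in \eqref{eq:busy} pays for the good periods. Comparing with \eqref{eq:upper} and \eqref{eq:bad}, we obtain
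\[
3\delta s\,\E b(t_*)\le\|W(0)\|+2sL+t_*\big(6se^{-\delta^2s/8}+4s^2Le^{-\delta^2s/4}\big).
\]
Dividing by $t_*$ and letting $t_*\to\infty$ gives \eqref{eq:rare}, with $c=\delta^2/9$, for all large $s$.
\end{proof}

\begin{remark}\label{rem:gamma}\rm
For exponential sizes $\gamma=\max_T(1-(1+T)e^{-T})/T=0.2984\ldots$, so $r=0.77$ is allowed. For the Pareto law $\bar G(x)=(1+x/a)^{-1-a}$ we have $\gamma\le\sup_xx\bar G(x)\le a$. Very heavy tails therefore leave little capacity at risk.
\end{remark}

\subsection{A Sufficient Condition for Weak Labels}
The next bound is better when the label says little about the size.

\begin{proposition}\label{prop:weak}
Suppose that the conditional law of $S$ given $\xi$ is a.s.\ stochastically dominated by the law of a random variable $S^+$, and let $0<r<1/\E S^+$. Then the conclusions of Theorem~\ref{th:safe} hold for all non-idling $\xi$-policies, with constants depending on $r$ and $\E S^+$.
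\end{proposition}

\begin{proof}
Define $\delta$ by $4\delta=1-r\E S^+$, assume $\delta s\ge1$, and let $G^+$ be the distribution function of $S^+$. Let $a_j$ be the time at which job $j$ starts service, and let $Q(t):=\#\{j:t_j\le t<a_j\}$, which is zero for $t\le0$. Fix $t\ge\max_iW_i(0)$, so that $Z(t)=\#\{j:a_j\le t<a_j+S_j\}$. Put
\[
\hat Z(t):=\sum_{j:\,a_j\le t}\bar G^+(t-a_j),\qquad\hat M(t):=\sum_{j:\,t_j\le t}\bar G^+(t-t_j).
\]
The time $a_j$ is determined once job $j$ is routed, and the routing sees that job only through $\xi_j$. Conditioning on the jobs one at a time gives $\E\exp(\theta Z(t)-(e^\theta-1)\hat Z(t))\le1$ for $\theta>0$. The Poisson exponential formula gives $\E e^{\theta\hat M(t)}\le\exp((e^\theta-1)\lambda\E S^+)$. With $\theta=\delta/2$ we find that each of the events
\begin{equation}\label{eq:events}
\{Z(t)=s,\ \hat Z(t)\le(1-\delta)s\},\qquad\{\hat M(t)\ge\lambda\E S^++\delta s\}
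\end{equation}
has probability at most $e^{-\delta^2s/4}$.

Let $\eta:=\delta s/\E S^+$ and $Q^*(t):=\sup_{u\le t}[Q(u)-\eta(t-u)]$. By Fubini's theorem,
\[
\hat Z(t)-\hat M(t)=\int Q(t-x)\,G^+(dx)-Q(t)\le Q^*(t)-Q(t)+\delta s .
\]
If $t\in\cB$ and neither event in \eqref{eq:events} occurs, it follows that $Q^*(t)-Q(t)\ge\delta s\ge1$. So the set $F:=\{t\in\cB:Q^*(t)-Q(t)<1\}$ satisfies $\PP(t\in F)\le2e^{-\delta^2s/4}$.

The process $Q^*$ is nonnegative and starts at $0$. It decreases at rate $\eta$ on $\cB\setminus F$. It increases only when a job arrives to find all servers busy and $Q^*-Q<1$, and then by at most $1$. Hence
\[
\eta\,\E\big|(\cB\setminus F)\cap[0,t]\big|\le\lambda\,\E\big|F\cap[0,t]\big| .
\]
This gives \eqref{eq:rare} for large $s$, and Lemma~\ref{lem:stable} gives stability.
\end{proof}

\section{Insufficiency of a Large Number of Servers}\label{sec:loss}

We now show that any dependence between label and size puts a fixed share of the capacity at risk.

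\begin{theorem}\label{th:loss}
Suppose that $\xi$ and $S$ are not independent, and let $p>0$. There are $\epsilon>0$ and $s_0$ such that, for all $s\ge s_0$ and $\rho\in[1-\epsilon,1]$, some non-idling $\xi$-policy has the following properties a.s., for every $W(0)$.
\begin{itemize}
\item[(i)] $\liminf_{t\to\infty}\|W(t)\|/t\ge\epsilon s$.
\item[(ii)] The upper long-run proportion of jobs routed in error is at most $p$.
\item[(iii)] For a deterministic $m$, all but finitely many jobs join either the smallest or the $m$th smallest workload.
\end{itemize}
\end{theorem}

The proof is in \S\ref{sec:proof}. By (iii), the errors are eventually of the same kind as under the non-idling J$m$SW$(p)$ policy of \cite{MP}. The difference lies in which jobs they affect.

\begin{corollary}\label{cor:iff}
$V_s(\xi)\to1$ as $s\to\infty$ if and only if $\xi$ and $S$ are independent. Otherwise
\[
\tfrac34\le\liminf_{s\to\infty}V_s(\xi)\le\limsup_{s\to\infty}V_s(\xi)<1 .
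\]
In particular, $V_s(S)\to1$ if and only if $S$ is deterministic.
\end{corollary}

\begin{proof}
In the independent case apply Proposition~\ref{prop:weak} with $S^+$ distributed as $S$. Otherwise apply Theorems~\ref{th:safe} and~\ref{th:loss}.
\end{proof}

For particular laws, the loss can be bounded below explicitly.

\begin{proposition}\label{prop:examples}
For all large $s$, there is a strongly unstable non-idling size-aware policy in each of the following cases:
\begin{itemize}
\item[(a)] $S$ is exponential and $\rho\in[0.98,1]$;
\item[(b)] $S$ is uniform on $[1/2,3/2]$ and $\rho\in[0.91,1]$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app}.

\subsection{Splitting into Front and Back Servers}
All our constructions concern only the front of the system.

\begin{definition}
A {\bf front rule} operates $k$ initially empty servers that are offered the entire arrival stream. Using the same information as a $\xi$-policy, it either refuses a job or assigns it to one of these servers. It must assign the job to an idle server if there is one, and the waiting times of admitted jobs must be bounded by a constant. We write $I(t)$ for the number of idle servers under the rule.
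\end{definition}

\begin{lemma}\label{lem:split}
Let $k<s$, and suppose that a front rule satisfies, a.s.,
\[
\liminf_{t\to\infty}\frac1t\int_0^tI(u)\,du\ge\iota>s-\lambda .
\]
Then there is a non-idling $\xi$-policy that behaves as follows, a.s.\ and for every $W(0)$. From some finite time on, it runs a copy of the rule on servers $1,\dots,k$ (the front) and sends each refused job to the least loaded of the other servers (the back). Eventually every back workload exceeds every front workload, and $\liminf_{t\to\infty}\|W(t)\|/t\ge\iota-(s-\lambda)$.
\end{lemma}

\begin{proof}
First run the rule alone. The largest size $S^*(t)$ that has arrived by time $t$ is $o(t)$ a.s., because $\E S<\infty$. Since waiting times are bounded, the front workloads are $o(t)$ too. The total size $R(t)$ of the jobs refused by time $t$ therefore satisfies
\begin{equation}\label{eq:balance}
R(t)=(\lambda-k)t+\int_0^tI(u)\,du+o(t).
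\end{equation}
Put each refused job on the lightest of $s-k$ initially empty piles, and let $\ell(t)$ be the weight of the lightest pile. Two piles never differ by more than $S^*(t)$, so
\[
\liminf_{t\to\infty}\ell(t)/t\ge(\lambda-k+\iota)/(s-k)>1 .
\]
Choose $w_0$ such that, with probability at least $1/2$, $w_0+\ell(t)-t\ge1$ for all $t$.

The policy alternates between two modes, starting with the first. In the first mode, a job goes to an idle front server if there is one, and otherwise to the least loaded back server. This mode ends when the front is empty and all back workloads are at least $w_0$. In the second mode a fresh copy of the rule is run, and refused jobs go to the least loaded back server. This mode ends if a back server becomes idle. Both modes are non-idling.

The first mode ends a.s. Indeed, the front is then a loss system, which empties infinitely often. Fix $x>0$ with $\PP(x\le S\le2x)>0$, and an integer $n$ with $(n-3)x\ge w_0$. Whenever the front is empty, there is a fixed positive probability that exactly $k+n(s-k)$ jobs, all with sizes in $[x,2x]$, arrive in the next $x$ time units, and that none arrives in the following $2x$. This ends the mode.

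The sorted vector of pile weights is a nondecreasing function of the initial weights. Hence, $t$ time units into the second mode, every back workload is at least $w_0+\ell(t)-t$. Each visit to the second mode thus lasts forever with conditional probability at least $1/2$, and a.s.\ one of them does. The assertions follow from the bound on $\ell$.
\end{proof}

\subsection{Bunching the Completion Times}
Suppose that $\xi$ and $S$ are not independent. Then there are a set $A$ of labels with $\alpha:=\PP(\xi\in A)\in(0,1)$, and a number $y>0$, such that $G_A(y):=\PP(S\le y\mid\xi\in A)$ differs from $G(y)$. Replacing $A$ by its complement if necessary, we may assume that
\begin{equation}\label{eq:A}
G_A(y)>G(y).
\end{equation}

A continuously busy server completes jobs at rate $1$. The next lemma, proved in Appendix~\ref{app}, says that a single job with label in $A$ can raise this rate above $1$ near a chosen time.

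\begin{lemma}\label{lem:walk}
There are $0<w<q$ and $K_0$ with the following property. Let $K\ge K_0$ and $x\in[0,K]$, and let $\Theta$ be uniform on $[x,x+K]$. Given $\Theta$, consider a walk from $0$ with independent steps of law $G$, except that the step taken from its first point in $[\Theta,\infty)$ has law $G_A$. Then the walk visits $[\Theta+y,\Theta+y+w]$ with probability at least $q$.
\end{lemma}

\subsection{Proof of Theorem~\ref{th:loss}}\label{sec:proof}

\begin{proof}
Fix $w'\in(w,q)$, and let $m_0>0$ be the smaller of $\E[S\mid\xi\in A]$ and $\E[S\mid\xi\notin A]$. Choose $\delta\in(0,1/6)$ such that
\[
c_0:=(1-6\delta)q-w'>0,\qquad12\delta\le p\,m_0 .
\]
Let $U:=\sum_{n\ge0}G^{*n}$ be the renewal measure. By the elementary renewal theorem we can choose $L$ so large that, with $K:=\delta L$,
\begin{equation}\label{eq:L}
\begin{gathered}
K\ge K_0,\qquad y+w'\le2K,\qquad U([0,L])+1/\alpha\le(1+\delta)L,\\
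\E[S\one\{S>K\}]\le\delta c_0/2,\qquad H(K)\ge1-6\delta .
\end{gathered}
\end{equation}
None of these constants depends on $\lambda$ or $s$. Put $L_1:=L-4K$ and $k:=\lfloor(1-6\delta)\lambda\rfloor$. Below, $o(1)$ refers to $\lambda\to\infty$.

\emph{The front rule.} Divide time into cycles of length $L$, and measure time from the start of the current cycle. For each cycle draw an independent $\Theta$, uniform on $[L_1+K,L_1+2K]$. The \emph{completion time} of server $i$ is $c_i(t):=t+W_i(t)$, which is nondecreasing in $t$. Call server $i$ \emph{selective} if $c_i\ge\Theta$ and it has not yet received, in this cycle, a job whose service starts at or after $\Theta$.

Each arrival is offered to the front server $i$ with the smallest $c_i$, with ties broken by index. It is admitted if that server is idle. Otherwise it is refused in the following two cases, and admitted in all others:
\begin{itemize}
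\item $c_i\ge\Theta+y$;
\item server $i$ is selective and the label is not in $A$.
\end{itemize}
Every admitted job starts service within the cycle in which it arrives, so this is a front rule.

\emph{Step 1: the front is filled early.} Give each server two fresh, independent i.i.d.\ stacks of size--label pairs for the cycle, an ordinary one and a special one. Before time $L_1$, let a job offered to server $i$ take its pair from the special stack of $i$ if $i$ is selective, and from the ordinary stack of $i$ otherwise. The stack is chosen before the pair is seen, so the input has the correct law.

Let $N_i$ be the number of ordinary pairs of server $i$ needed for their sizes to add up to at least $L$, plus the number of its special pairs up to the first with label in $A$. At most $N_i$ jobs are offered to server $i$ before time $L_1$ while $c_i<\Theta+y$. The $N_i$ are i.i.d., their law does not depend on $\lambda$, and by \eqref{eq:L},
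\[
\E\sum_{i\le k}N_i\le k(1+\delta)L\le(1-5\delta)\lambda L .
\]
Let $F$ be the event that at least $\sum_iN_i$ jobs arrive before $L_1=(1-4\delta)L$. It is independent of earlier cycles, and $\PP(F)=1-o(1)$ by the law of large numbers. On $F$ all completion times reach $\Theta+y$ before time $L_1$, and no further job is admitted until time $\Theta+y$.

\emph{Step 2: many servers finish together.} Let $\sigma\le L_1$ be the first time at which all completion times are at least $L_1$. Up to $\sigma$ every job is admitted, whatever the value of $\Theta$. Given the history up to $\sigma$, the variable $\Theta$ and the unused parts of the stacks are therefore independent and have their original laws.

For each $i$, use the unused pairs to build a walk from $c_i(\sigma)$. Its steps are the ordinary sizes, except that the step from its first point in $[\Theta,\infty)$ is the size of the first special pair with label in $A$. Call server $i$ \emph{aligned} if its walk visits $[\Theta+y,\Theta+y+w]$. By Lemma~\ref{lem:walk}, a server with $c_i(\sigma)\le L_1+K$ is aligned with conditional probability at least $q$. Let $B_n$ be the number of servers with $c_i(\sigma)>L_1+K$ in cycle $n$.

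No server idles during $[\sigma,L_1)$. On $F$, therefore, the completion time of each server moves along its walk and stops at the first point in $[\Theta+y,\infty)$. An aligned server is then idle throughout $[\Theta+y+w,\Theta+y+w']$, unless it receives one of the jobs that arrive during $[\Theta+y,\Theta+y+w']$. The mean number of these jobs is $\lambda w'$. Let $J_n$ be the integral of $I$ over cycle $n$, and let $\mathcal F_n$ be the history before that cycle. We have shown that
\begin{equation}\label{eq:drift}
\E\Big[\frac{J_n}{w'-w}+B_n\,\Big|\,\mathcal F_n\Big]\ge qk-k\PP(F^c)-\lambda w'=(c_0-o(1))\lambda .
\end{equation}

\emph{Step 3: long jobs are harmless.} At time $\sigma$, the last job of a server counted in $B_n$ is due to start before $L_1$ and to end after $L_1+K$. It is thus in service throughout the interval $[L_1,L_1+K]$ of cycle $n$. These intervals are disjoint, so a job of size $S$ is counted in at most $(S/K)\one\{S>K\}$ cycles. By the strong law and \eqref{eq:L}, a.s.,
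\[
\limsup_{N\to\infty}\frac1N\sum_{n\le N}B_n\le\frac{\lambda L}{K}\,\E[S\one\{S>K\}]\le\frac{c_0\lambda}2 .
\]
For fixed $\lambda$ the variables in \eqref{eq:drift} are bounded, so the strong law for martingale differences applies. For all large $\lambda$ it gives, a.s.,
\[
\liminf_{t\to\infty}\frac1t\int_0^tI(u)\,du\ge c_1\lambda,\qquad c_1:=\frac{c_0(w'-w)}{4L}.
\]
Choose $\epsilon>0$ with $c_1(1-\epsilon)\ge2\epsilon$. For $\rho\in[1-\epsilon,1]$ we have $c_1\lambda-(s-\lambda)\ge\epsilon s$. Lemma~\ref{lem:split} now yields (i), and also (iii) with $m=k+1$.

\emph{Step 4: errors are rare.} Eventually the only errors are the refused jobs. Suppose that a front server is idle at a time $t\in[K,L_1)$ of a cycle. Then every job that has arrived in this cycle was admitted. None of them is waiting, since each joined the smallest workload. Hence $I(t)\le(k-M(0,t))^+$, where $M(0,t)$ involves only the jobs of this cycle. This variable is Poisson with mean in $[k,\lambda]$ by \eqref{eq:L}, so $\E(k-M(0,t))^+\le\sqrt\lambda$.

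These bounds are i.i.d.\ over the cycles, and $I\le k$ during the remaining $5K$ time units of each cycle. The upper time average of $I$ is thus at most $5\delta\lambda+\sqrt\lambda$. By \eqref{eq:balance}, $\limsup R(t)/t\le12\delta\lambda$ for large $\lambda$.

The decision to refuse job $j$ depends on $(S_j,\xi_j)$ only through $\one\{\xi_j\in A\}$. So the refused jobs with label in $A$ have i.i.d.\ sizes of mean at least $m_0$, and so do the other refused jobs. By the strong law, jobs are refused at an upper long-run rate of at most $12\delta\lambda/m_0\le p\lambda$. This proves (ii).
\end{proof}

\section{Summary}\label{sec:summary}
A large number of servers protects a non-idling system against all routing errors, at every fixed $\rho<1$, exactly when what the dispatcher sees of an arriving job is independent of its size. Otherwise rare, well-timed errors can synchronize the servers and waste a fixed share of the capacity. In the limit $s\to\infty$ that share is at most one quarter.

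The numerical bounds do not match. The worst case over all size laws, $\inf_G\liminf_sV_s(S)$, lies in $[0.75,0.91]$. For exponential sizes, the limit points of $V_s(S)$ lie in $[0.77,0.98]$. We have not determined either value, nor shown that $V_s(\xi)$ always converges. We also do not know whether a fixed share can be lost without a clock, by a non-idling $\mathbf p$-allocation policy whose vector $\mathbf p$ depends only on the label.

\appendix
\section{Remaining Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:walk}}
Measure positions from $\Theta$, and let $O\ge0$ be the position of the first point of the walk in $[\Theta,\infty)$.

Suppose first that $O$ has the density $\bar G$. Since $\bar G*U=1$ on $[0,\infty)$, the later points of the walk then have intensity $G_A(t)$ at position $t$. Decomposing according to the last point in $[y,y+w]$, we see that this interval is visited with probability
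\[
q(w)=\int_y^{y+w}\big[\bar G(t)\,\bar G_A(y+w-t)+G_A(t)\,\bar G(y+w-t)\big]\,dt .
\]
By right-continuity and \eqref{eq:A}, $q(w)/w\to1-G(y)+G_A(y)>1$ as $w\downarrow0$. Fix $w$ and $q$ with $w<q<q(w)$.

The actual density of $O$ at $o\ge0$ is
\[
\frac1K\int_{(o,\infty)}U\big([x+o-z,\,x+o-z+K]\big)\,G(dz)\ \ge\ \int_{(o,\infty)}\frac{U([x,\,x+K-z])}{K}\,G(dz).
\]
By the elementary renewal theorem, for each $z$ the last integrand tends to $1$ as $K\to\infty$, uniformly in $x\in[0,K]$. Apply Fatou's lemma in $z$ and then in $o$. The infimum over $x$ of the probability of a visit has lower limit at least $q(w)$, and so exceeds $q$ for large $K$. \qed

\subsection{Proof of Proposition~\ref{prop:examples}}
By Lemma~\ref{lem:split}, it suffices to find, for all large $\lambda$, a front rule with $k<\lambda$ and $\iota=0.022\lambda$ in case (a), or $\iota=0.099\lambda$ in case (b). ``With high probability'' refers to $\lambda\to\infty$.

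\medskip
\noindent\emph{(a) Exponential sizes.}
Let $k:=\lfloor0.8\lambda\rfloor$, $h:=10^{-3}$ and $d:=7+\ln2$. Admitted jobs always join the smallest front workload, and time is measured from the start of the current cycle. During $[0,7)$, a job that finds the front busy is admitted if and only if it would start before time $7$ and end by time $d$. From time $7$ on, and before the first cycle, a job is admitted if and only if it would wait less than $h$. The first cycle starts as soon as all workloads are at least $h$. Each later one starts at the first time, from $7+\ln5$ on, at which this holds.

Jobs admitted because of their size end by time $d<7+\ln5$. So at the start of a cycle, all that the rule has used about the last job of each server is that it ends no earlier than time $h$. By the lack of memory, the workloads are then $h$ plus i.i.d.\ exponential variables, independent of the lengths and idle times of earlier cycles. The renewal--reward theorem therefore applies.

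\emph{Length of a cycle.} From time $7+\ln5$ until the cycle ends, every job is admitted. Consider an interval of length $1.62$ in this phase, and the jobs arriving in it that, if served on arrival, would still need $h$ units of service at its end. Their number is Poisson with mean $\lambda e^{-h}(1-e^{-1.62})>0.801\lambda$. If admitted, they occupy distinct servers, so the cycle is over if there are at least $k$ of them. Repeating this trial shows that the mean cycle length is at most $7+\ln5+1.62+o(1)$, which is below $10.23$ for large $\lambda$.

\emph{Idle time in a cycle.} Call a server \emph{eligible} if its initial completion time is at most $d$; this has probability above $0.9995$. Put $g(v):=1-e^{-(d-v)}$. An exponential completion time conditioned not to exceed $d$ has hazard rate $1/g(v)$ at $v$. Generate the sizes from one stack per server, as in \S\ref{sec:proof}. Until some server idles, the successive completion times of the eligible servers then follow independent Poisson processes of intensity $1/g$ on $[h,d)$, each stopped at its first point beyond $7$.

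The points $v<7$ are handled in increasing order, and each uses a geometric number of arrivals with mean $1/g(v)$. By the law of large numbers, the number of arrivals needed for all points up to $v$, divided by $\lambda$, converges uniformly on $[h,7]$ to a limit that is at most
\[
f(v):=0.8\int_h^vg(u)^{-2}\,du .
\]
The function $f$ is convex and $f(h)=0$. A primitive of $(1-e^{-x})^{-2}$ is $\ln(e^x-1)-1/(e^x-1)$, whence $f(7)<0.8(d+1)<7$. Thus $f(v)<v$ on $[h,7]$. With high probability, therefore, every point is handled in time and no server idles before time $7$.

The first point beyond $7$ is at most $7+t$ with probability $1\wedge2(1-e^{-t})$. The mean number of jobs admitted after time $7$ and still present at time $7+t$ is at most $\lambda(h+1-e^{-t})$. Hence the mean idle time in a cycle, divided by $\lambda$, is at least
\[
\int_0^{\ln5}\big[0.8\big(1\wedge2(1-e^{-t})\big)-(1-e^{-t})\big]dt-0.0014\ln5-o(1).
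\]
The integral equals $0.6\ln2-0.2\ln2.5>0.2326$, so the whole expression exceeds $0.23$ for large $\lambda$. Finally, $0.23/10.23>0.022$.

\medskip
\noindent\emph{(b) Uniform sizes.}
Let $T:=0.445$, $\kappa:=2T+T^2/2<0.99$ and $k:=\lfloor\kappa\lambda\rfloor$. Let $\delta\le10^{-3}$ be the reciprocal of an even integer, and cut $[1/2,3/2)$ into \emph{cells} $[x,x+\delta)$. For every real $c$, exactly one cell has $c+x\in\mathbb Z+[0,\delta)$; we call it the cell of $c$. Constants in $O(\delta)$ are absolute.

Say that a server is \emph{due at} an integer $n$ if its completion time lies in $[n,n+2\delta)$. The front is \emph{in state} $(a_0,a_1,a_2)$ at an integer time $n$ if all its servers are due at $n$, $n+1$ or $n+2$, in numbers $\lambda a_0$, $\lambda a_1$ and $\lambda a_2$. Throughout, a job goes to an idle front server if there is one.

\emph{A round.} A round lasts one time unit. A server that receives a job while idle posts a request, valid for this round, for one job from the cell of its new completion time. A job that finds the front busy fills the pending request for its cell that has the earliest completion time. It is refused if there is no such request.

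Consider a round $[0,1)$ that starts in a state with $0.43\le a_0\le0.46$. With high probability, the servers due at $0$ are refilled by time $a_0+3\delta<0.47$, before any new job can end. Up to $O(\delta\lambda)$ exceptions, the jobs that refill them are those arriving in $[0,a_0]$.

For the arrivals in $[0,0.47]$, the points $t_j+S_j$ are uniform modulo $1$, lie in $[1/2,2)$, and have intensity at most $\lambda(c-1/2)$ at $c\in[1/2,1]$. The requests for a given cell come from a set $[c,c+\delta)+\mathbb Z$ with $c\in\delta\mathbb Z\cap[1/2,3/2)$. Up to $o(\lambda)$, we therefore have the following counts.
\begin{itemize}
\item There are at most $0.47\lambda\delta$ requests for the cell, and $0.53\lambda\delta$ jobs of the cell arrive in $[0.47,1)$.
\item If $c<1$, at most $(c+\delta-1/2)\lambda\delta$ of these requests have completion times below $1$, and $(c-0.47)\lambda\delta$ jobs of the cell arrive in $[0.47,c)$.
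\end{itemize}
In both cases supply exceeds demand. So, with high probability, every request is filled within the round and before its server runs out of work, and no server idles in $[0.47,1)$.

A server refilled by job $j$ is then due at $1$ if $t_j+S_j<1/2+\delta$, at $3$ if $t_j+S_j\ge3/2+\delta$, and at $2$ otherwise. Since $a_0+a_1+a_2=k/\lambda$, the round changes the state, with high probability, according to
\[
(a_0,a_2)\longmapsto\big(\kappa-a_0-a_2,\ a_0^2/2\big)+O(\delta),
\]
and it produces an idle time of at least $\lambda(a_0^2/2-O(\delta))$. The unperturbed map has the fixed point $(T,T^2/2)$. The eigenvalues of its derivative there solve $z^2+z+T=0$, and so have modulus $\sqrt T<1$. The map is thus a local contraction in a suitable norm. For small $\delta$, a state that starts within $O(\delta)$ of the fixed point stays within $O(\delta)$ of it, with high probability, for any fixed number of rounds. The implied constant does not depend on that number.

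\emph{Preparation.} Fix an integer $R>200(32+1/\delta)$, and suppose that all workloads are at most $3$ at time $0$. During $[0,0.995R)$, send a job to the smallest workload if it would start before time $R$. By Wald's identity the mean number of jobs needed to raise all completion times to $R$ is at most $k(R+3/2)<0.991\lambda R$. So with high probability all completion times then lie in $[R,R+3/2]$.

In that case, assign to the servers the targets $R+3$, $R+4$ and $R+5$ in the proportions $T:T:T^2/2$, up to rounding, and treat them one at a time during $[0.995R,R)$. While the distance $x$ from a server's completion time to its target exceeds $5/4$, give it the next job of size at most $3/4$. Then $x\in(1/2,5/4]$, and we give it the next job with size in $[x,x+\delta)$. This takes at most $32+1/\delta$ arrivals per server on average, so it is completed in time with high probability. Until time $R+3$, refuse all other jobs that find the front busy. With high probability the state at time $R+3$ is $(T,T,T^2/2)+o(1)$.

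\emph{The rule.} Alternate a preparation of length $R+3$ with $n\ge3$ rounds. Whatever happens, waiting times are bounded, and all workloads are at most $3$ after the rounds. Each repetition therefore produces an idle time of at least $n\lambda(T^2/2-O(\delta))$ with high probability, uniformly in the past. By the strong law for martingale differences we may take
\[
\iota=\frac{n}{n+R+3}\Big(\frac{T^2}2-O(\delta)\Big)(1-o(1))\,\lambda .
\]
Since $T^2/2>0.099$, it remains to choose $\delta$ small, then $R$, then $n$ large, and finally $\lambda$ large. \qed

\end{document}
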